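# The Quasi-Polynomial Cost of Self-Play Data in Offline Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline robust Markov games scale with a concentrability coefficient, and the data often come from players who randomize independently. We ask how good such data can be when the players' policies are chosen as well as possible. We construct two-player zero-sum games with $S$ states, horizon $H$ and two actions per player that can be solved from $O(S\log S)$ episodes of correlated play. With any pair of stationary policies, they require $(H/O(\log S))^{\log_2S-1}$ episodes, even if the transition kernel is known. A bound of the same order holds for step-dependent policies when the kernel is unknown. For discounted games we prove a matching upper bound: two stationary independent players can serve $n$ objectives simultaneously at a loss of $O_n(H^{\log_2n})$, and this exponent is exact when $n$ is a power of two. For $m$ players the exponent is $\log n/\mathsf h(1/m)$, up to an additive term depending only on $m$, where $\mathsf h$ is the binary entropy.

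## 1 Introduction

In offline robust multi-agent reinforcement learning, players use logged episodes to find an equilibrium that withstands perturbations of the dynamics. For robust two-player zero-sum Markov games with total variation (TV) uncertainty, Li et al. [1] state a sample complexity of
$$\widetilde O\big(C^\star_{\rm r}H^4S(A+B)f/\varepsilon^2\big),\qquad f\le H,$$
together with a multi-player extension and a lower bound that matches in $S$, $A$ and $B$. Here $A,B$ are the numbers of actions, and $C^\star_{\rm r}$ measures the coverage of the data.

This bound is polynomial only when $C^\star_{\rm r}$ is, and two features of the model make that hard to arrange. A TV perturbation can move probability to any state, so the data must visit every state. The data also come from a product policy, so the players cannot share a coin when deciding where to go. This raises the following question.

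> *If good data can be collected in a robust Markov game, can independent self-play collect them?*

### 1.1 Contribution

The answer is no, by a quasi-polynomial factor. Thus the guarantee of [1] cannot be made polynomial in the size of the game by improving the learner and choosing the best stationary self-play policy. Logarithms are natural unless marked, and
$$\kappa=\frac1{\mathsf h(1/m)},\qquad \mathsf h(p)=p\log\tfrac1p+(1-p)\log\tfrac1{1-p}.$$
For two players $\kappa\log n=\log_2n$. For large $m$, $\kappa\sim m/\log m$.

**(i) Information-theoretic lower bound.** On a family of games with a known kernel, every stationary product behavior policy forces every learner to use about $H^{\kappa\log S}$ episodes.

**(ii) Matching horizon exponent.** In every discounted game, one stationary product policy attains an $\Omega_{m,n}(H^{-\kappa\log n})$ fraction of the optimum of each of $n$ nonnegative objectives.

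**(iii) Uniform upper bound.** The loss never exceeds $(nH)^{O(m\log n)}$, so it is quasi-polynomial in $n$ and $H$ together.

**(iv) Extension to step-dependent policies.** When the kernel is unknown, a quasi-polynomial lower bound holds for all the behavior policies allowed in [1].

**Table 1.** The two-player hard family, with $S=2n$, $n$ a power of two, and $\Gamma=\big(H/(4\lceil2\log n\rceil)\big)^{\log_2n}$.

| Stationary behavior policy | $C^\star_{\rm r}$ (discounted) | Episodes needed |
|---|---|---|
| A suitable correlated policy | at most $2H^2$ | $O(S\log S)$ |
| Every product policy | at least $\Gamma/(4S)$ | more than $\Gamma/2$ |

### 1.2 Related Work

**Offline Markov games.** Unilateral coverage was introduced by Cui and Du [2]. Yan et al. [3] use a clipped version for discounted games, and robust versions appear in [1, 4]. These works take the coefficient as given. Coverability [5] optimizes it, but over arbitrary data distributions.

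**Robustness and data collection.** With a generative model, reaching states is not an issue [6, 7]. Lu et al. [8] prove that robust learning can be hard when important states are difficult to reach in the nominal environment. In our first family, every state is easy to reach.

**Independent and correlated play.** The closest work is that of Basilico et al. [9]. They show that an $m$-member team with $A$ actions each can lose a factor $A^{m-1}$ in a one-shot game by not correlating, and that this is tight. Celli and Gatti [10] give extensive-form examples. We borrow the device of requiring unanimous actions from this literature. For a fixed number of players, those gaps are polynomial in the size of the game. We know of no published superpolynomial gap for fully observed two-player games.

## 2 Problem Formulation

A game has $m\ge2$ players, $S$ states, $A_i$ actions for player $i$, deterministic rewards in $[0,1]$, a nominal kernel $P^0$ and an initial distribution. Let $H\ge2$. In the *fixed-length* model of [1], an episode has $H$ steps. In the *discounted* model, the game is time-homogeneous and the episode ends with probability $1/H$ after each step.

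**Uncertainty set.** The set $\mathcal U^\sigma$ contains the kernels whose rows are each within TV distance $\sigma$ of the corresponding row of $P^0$.

**Offline dataset.** The learner sees $K$ independent episodes, including rewards, generated under $P^0$ by one Markov behavior policy. It outputs a Markov product policy. A policy is *stationary* if it does not depend on the step.

**Robust Nash equilibrium.** Let $V_i^{\pi,P}$ be the expected total reward of player $i$. The usual robust Nash gap is
$$\mathrm{Gap}(\pi)=\max_i\Big[\max_{\pi_i'}\inf_{P\in\mathcal U^\sigma}V_i^{\pi_i',\pi_{-i},P}-\inf_{P\in\mathcal U^\sigma}V_i^{\pi,P}\Big].$$
For two-player zero-sum games, [1] uses a different criterion, which is at least
$$\mathrm{Gap}'(\pi)=\max_\mu\min_\nu\sup_{P\in\mathcal U^\sigma}V_1^{\mu,\nu,P}-\min_\nu\sup_{P\in\mathcal U^\sigma}V_1^{\pi_1,\nu,P}.$$
Our lower bounds hold for both.

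**Our Goal.** Given functions $R_1,\dots,R_n\ge0$ of the state and joint action, let $J_t(\pi)$ be the expected total of $R_t$ under $P^0$, and let $J_t^\star=\max_\pi J_t(\pi)$. Define $\mathrm{Price}_m(n,H)$ as the least $L$ such that, for every discounted game and every such list, some stationary product policy has $J_t\ge J_t^\star/L$ for all $t$. A correlated stationary policy achieves $L=n$ by averaging occupancy measures. We want to determine the price and its effect on learning.

## 3 Instance Design

### 3.1 A Tree of Slow Gates

Fix $n\ge2$ and put $q_0=1-1/m$ and $q_1=1/m$. Start with a root of weight one. Give each node $v$ of weight $w_v>1/n$ two children $v0,v1$, of weights $q_0w_v,q_1w_v$. This is a Tunstall tree from source coding. Its leaves have weights in $(1/(mn),1/n]$, and its depth is at most $D=\lceil m\log n\rceil$.

The states are the nodes and an absorbing sink, so $2n\le S\le2mn$. Play starts at the root, and each player has actions $\{0,1\}$. Set $\lambda=4D/H$.

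- If all players choose $j$ at an internal node $v$, the game moves to $vj$ with probability $\lambda$ and otherwise stays at $v$.
- If they disagree at an internal node, it moves to the sink.
- From a leaf, it moves to the sink.

Passing a gate takes many consecutive agreements. Independent stationary players can sustain them only by nearly committing to one child.

### 3.2 Rewards

Player 1 receives $1/2$ outside the leaves. At a leaf $\ell$, it receives an unknown reward $r(\ell,a_1)\in\{0,1/2,1\}$, the same at every step. Each other player receives one minus player 1's reward, so the two-player game is zero-sum up to a constant.

### 3.3 Gates with Hidden Opening Times

For step-dependent policies, we use the complete binary tree of depth $k$ with the same rewards and sink. Divide the first $kT$ steps into $k$ consecutive windows of length $T=\lfloor(H-1)/k\rfloor$. Window $i$ contains an unknown step $\tau_i$. At a node $v$ of depth $i-1$, unanimity on $j$ leads to $vj$ at step $\tau_i$ and stays at $v$ at every other step. Disagreement leads to the sink.

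## 4 Performance Guarantees

**Robust unilateral clipped concentrability.** In the discounted model, let $d^{\pi,P}(s,\mathbf a)$ be the expected number of visits to $(s,\mathbf a)$, divided by $H$. The following is the discounted form of the two-player coefficient of [1], written for $m$ players.

**Definition 4.1.** For a reference equilibrium $\pi^\star$ and a behavior policy $\pi$, with $0/0=0$,
$$C^\star_{\rm r}(\pi)=\sup_{i,\pi_i',s,\mathbf a,\,P\in\mathcal U^\sigma}\frac{\min\{d^{\pi_i',\pi^\star_{-i},P}(s,\mathbf a),\ 1/(S\sum_jA_j)\}}{d^{\pi,P^0}(s,\mathbf a)}.$$

Our results hold for every choice of $\pi^\star$. We begin with the upper bound, proved in Appendix A.

**Theorem 4.2 (Upper bound).** There are constants $c_{m,n}$ and an absolute constant $c$ such that the following hold with
$$\Gamma^+(n)=\min\big\{c_{m,n}H^{\kappa\log n},\ (nH)^{cm\log n}\big\},\qquad n\ge2.$$

(a) $\mathrm{Price}_m(n,H)\le\Gamma^+(n)$.

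(b) Every discounted game with $S\ge2$ has a stationary product policy $\pi$ such that, for every possibly correlated policy $\pi'$,
$$C^\star_{\rm r}(\pi)\le H\,\Gamma^+(S)\Big(\prod\nolimits_iA_i\Big)C^\star_{\rm r}(\pi').$$

The lower bound is proved in Appendix B.

**Theorem 4.3 (Lower bound).** Consider the games of Sections 3.1–3.2 with $H\ge64D$ and $\sigma\in[4/H,1]$. Put
$$\Gamma=\big(H/(4D)\big)^{\kappa\log n}.$$
Parts (a), (c) and (d) hold in both episode models.

(a) Each leaf can be reached with probability at least $3/4$. Every stationary product policy reaches some leaf with probability at most $1/\Gamma$.

(b) In the discounted model, every stationary product policy has $C^\star_{\rm r}\ge\frac12H\Gamma\min\{\sigma,1/(mS)\}$. Some stationary correlated policy has $C^\star_{\rm r}\le2^{m-1}H^2$.

(c) Fix any stationary product behavior policy and any learner. If $K\le\Gamma/2$, then in some game of the family, $\mathrm{Gap}(\widehat\pi)\ge\sigma H/8$ with probability at least $1/4$. For $m=2$, the same holds for $\mathrm{Gap}'$.

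(d) With one fixed stationary correlated policy, $O(mS\log(S/\delta))$ episodes identify the game with probability at least $1-\delta$.

We draw three consequences.

(i) **The two-player exponent is exact.** If $m=2$ and $n$ is a power of two, the tree has exactly $n$ leaves. Hence
$$\mathrm{Price}_2(n,H)=\Theta_n\big(H^{\log_2n}\big).$$
For fixed $S=2n$, fixed $\sigma$ and binary actions, the worst ratio between the best stationary product and correlated coefficients has an exponent in $H$ between $\log_2S-2$ and $\log_2S+1$. When $n$ grows and $H\ge n$, the price is $\exp(\Theta(\log n\log H))$.

(ii) **The number of players multiplies the exponent.** For $n\ge2m$, apply Theorem 4.3 with $\lfloor n/m\rfloor$ in place of $n$. The exponent of $H$ in $\mathrm{Price}_m(n,H)$ then lies between $\kappa\log\lfloor n/m\rfloor$ and $\kappa\log n$.

(iii) **Robustness makes these games hard.** At $\sigma=0$, a player facing uniform opponents passes the first gate with probability at most $\lambda$. Uniform play then has $\mathrm{Gap}\le4D/H$ without any data.

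Players who see the step index can defeat this example by alternating their actions on an agreed schedule. A schedule no longer suffices when the kernel is unknown, as we prove in Appendix C.

**Theorem 4.4 (Step-dependent policies).** Let $k\ge2$, $H\ge8k$ and $\sigma\in[4/H,1]$. There is a distribution over the fixed-length games of Section 3.3, which have $S=2^{k+1}$ states, with the following property. For any Markov product behavior policy chosen independently of the game, and any learner, if
$$K\le\tfrac12\big(H/(8k)\big)^{mk/2},$$
then $\mathrm{Gap}(\widehat\pi)\ge\sigma H/8$ with probability at least $1/16$. For $m=2$, the same statement holds for $\mathrm{Gap}'$. With one fixed correlated policy, $O(S\log(S/\delta))$ episodes identify the game with probability at least $1-\delta$.

## 5 Conclusion

The coefficient in offline robust guarantees can hide a quasi-polynomial cost that comes from independent data collection. For stationary policies in discounted games, we determined the horizon exponent of this cost. This does not contradict [1], whose bounds are conditional on $C^\star_{\rm r}$.

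Our upper bounds cover only the discounted model, and $c_{m,n}$ is not explicit. The lower bounds concern a single Markov behavior policy. Switching jointly among several policies across episodes is a form of correlation and avoids them.

## A Proof of Theorem 4.2

We use two standard facts about discounted MDPs [11]. A nonnegative objective is maximized from all starting states by one deterministic stationary policy. The occupancy vectors of stationary policies are exactly the nonnegative solutions of the flow equations.

### A.1 Step 1: Reducing to a small network

Form an MDP whose actions are the pure joint actions and the uniform joint distribution. Each is a product distribution. Given a stationary policy $y$ of this MDP, let each player independently draw $a\sim y(\cdot|s)$ and play its own marginal of $a$. This product policy dominates $\sum_ay(a|s)^m\,a$. It therefore suffices to study the process $y^m$, which takes action $a$ with probability $y(a|s)^m$ and is killed with the remaining probability.

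We will find $y$ with $J_t(y^m)\ge J_t^\star/\Gamma^+(n)$ for any $n$ nonnegative objectives of this MDP. This gives (a).

For (b), let objective $s$ count uses of the uniform action at state $s$, and let $p_s$ be the largest probability of visiting $s$. Then $J_s^\star\ge p_s$, so
$$d^{\pi,P^0}(s,\mathbf a)\ge\frac{p_s}{H\,\Gamma^+(S)\prod_iA_i}.$$
Since $d^{\pi',P^0}(s,\mathbf a)\le p_s$ for every $\pi'$, part (b) follows.

**Vertex principle.** Suppose we add $j$ linear equations to the flow equations. The support of a vertex indexes independent columns, which vanish in the flow rows of unvisited states. Its policy therefore uses at most $j$ actions in excess of one per state.

Apply this to the $n$ equations fixing each $J_t$ at its value under the average of the $n$ optimal occupancies. Keep only the actions of the resulting policy. Each optimum remains at least $J_t^\star/n$. At most $n$ states still offer a choice, with at most $2n$ actions among them.

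Observing the process only at those states gives a *network*. It has *edges* $e=(s,a)$ with *tail* $s$, and transition probabilities satisfying $\sum_vP(v|e)\le1-1/H$. A *source* is a nonnegative vector $\rho$ of starting masses. We write:

- $N^x_\rho(e)$ for the expected number of uses of $e$ under the process $x$;
- $N^\star_\rho(e)$ for its maximum over policies;
- $G(e)\le H$ for this maximum when starting at the tail of $e$;
- $r(s,v)$ for the largest probability of reaching $v$ from $s$, with $r(s,s)=1$.

Each objective is a nonnegative constant plus a nonnegative combination of at most $2n$ edge counts. The maximum of one term is at least a $1/(2n+1)$ fraction of the optimum. So, at a further loss of $2n+1$, it suffices to serve a list of at most $n$ edges. Steps 2 and 3 do this in two ways.

### A.2 Step 2: The sharp exponent

**Lemma A.1 (Damping).** In a killed Markov chain, suppose that the expected number of visits to $u$, starting from $u$, is at most $g$. Divide all transition probabilities out of $u$ by $1+\eta$. Then every expected visit count, and every probability of hitting a state before a given set, decreases by a factor of at most $1+\eta g$.

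*Proof.* Let $q$ be the return probability at $u$. Split each path that leaves $u$ at its first and last departures. The factor $1/(1-q)$ in the total weight of these paths becomes $1/(1+\eta-q)$, a ratio of at most $1+\eta g$. Other paths are unaffected. For hitting probabilities, first stop the chain at the state and the set. ∎

**Lemma A.2.** Consider a network with at most $2n$ edges and at most $2n$ sources $\rho_i$. Give the edges integer weights $w(e)\ge0$ of total $W\le n$, and call edges of positive weight *targets*. There are a policy $y$ and an assignment $i(e)$ of targets to sources such that every target satisfies
$$N^{y^m}_{\rho_{i(e)}}(e)\ \ge\ c'_{m,n}\,H^{-\kappa\log(W_{i(e)}/w(e))}\,N^\star(e).\tag{1}$$
Here $c'_{m,n}>0$, $N^\star(e)=\max_iN^\star_{\rho_i}(e)$, and $W_i$ is the weight assigned to source $i$.

Taking one source, with weights equal to multiplicities in the list, gives the first bound in $\Gamma^+$. The proof separates time scales, in the spirit of the cycle hierarchies of [12].

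*Proof.* We use induction on the number of states, the empty network being trivial. If no constant worked, there would be a sequence of instances whose best constants tend to zero. We may assume that they have the same states, edges, weights and number of sources. Only $P$, $H$ and the source vectors vary.

It suffices to prove (1) along a subsequence. We pass to subsequences freely, so that the finitely many probabilities considered below converge. The symbol $\gtrsim$ hides positive factors independent of the index of the sequence.

Write $s\sim v$ if $r(s,v)\to1$ and $r(v,s)\to1$. This is an equivalence relation, since $r(s,u)\ge r(s,v)r(v,u)$.

**Case 1: At least two classes.** We first show that little is lost by confining the process to a class $C$. If $s\in C$ and $e$ has tail $v\in C$, then
$$N_s^{\star,C}(e)\gtrsim G(e),\tag{2}$$
where the superscript means that the process is killed on leaving $C$.

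An optimal policy reaches $v$ from $s$ with probability tending to one. Suppose it visits some $u\notin C$ on the way with probability bounded away from zero. Then $r(u,v)\to1$. Repeating the round trip $s\to v\to s$ until $u$ is visited also gives $r(s,u)\to1$. Thus $u\sim s$, a contradiction. So $v$ is reached within $C$ with probability tending to one.

Now start at $v$ and use a deterministic policy attaining $G(e)$. Deleting a state $u\notin C$ multiplies the expected number of visits to $v$ by at least $1-r(v,u)r(u,v)$. This factor is bounded away from zero. Deleting these states one at a time proves (2).

Next, arrange the classes in a forest. Let $Z$ be the union of the classes not yet attached. Consider the numbers $\rho_i(v)$ and $N^\star(e)P(v|e)$, for $v\in Z$ and $e$ with tail outside $Z$. Let $\alpha$ be the largest. Attach the class $C$ of the corresponding $v$ to the corresponding source or edge, and repeat. From any source and under any policy, the mass that ever enters $Z$ is $O(\alpha)$. By (2), each edge $f$ of $C$ satisfies
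$$N^\star(f)\lesssim\alpha G(f)\lesssim\alpha N_v^{\star,C}(f).\tag{3}$$

Let $\bar w(f)$ be $w(f)$ plus the weight of all targets in classes descending from $f$. Let $W(C)$ be the sum of $\bar w$ over the edges of $C$. Apply the induction hypothesis within $C$, with source $v$ and weights $\bar w$. By (3), it gives
$$\alpha N_v^{y^m,C}(f)\gtrsim H^{-\kappa\log(W(C)/\bar w(f))}N^\star(f)\qquad\text{whenever }\bar w(f)>0.$$
Assign each target to the source of its tree, and concatenate paths down the tree. If $C$ is attached to $e$, then $W(C)\le\bar w(e)$. The exponents therefore telescope to at most the one in (1).

In the remaining cases there is one class. Assign all targets to a source with the largest entry, and rescale. It then suffices to start with unit mass at one state $s_0$ and prove
$$N_{s_0}^{y^m}(e)\gtrsim H^{-b(e)}G(e),\qquad b(e)=\kappa\log(W/w(e)).\tag{4}$$

**Case 2: One class, and every weight is at most $W/2$.** Here $b(e)\ge\kappa\log2\ge1$. If there is only one state, the uniform policy proves (4).

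Otherwise, let $z_e=\sum_vP(v|e)$. For $\Lambda\in[1,H]$, define
$$P^\Lambda(v|e)=z_e^{\Lambda-1}P(v|e)\le P(v|e).$$
Its row sums are at most $\exp(-\Lambda/H)\le1-\Lambda/(2H)$, so it is a network with horizon $2H/\Lambda$. The continuous function $\min_{s,v}r^\Lambda(s,v)$ tends to one at $\Lambda=1$ and is below $1/2$ at $\Lambda=H$. Choose $\Lambda$ so that it equals $1/2$.

Under a deterministic policy, a return probability has the form $q=\mathbb EX$. Here the expectation uses the normalized transitions, and $X$ is the indicator of returning times the product of the $z_e$ along the way. Under $P^\Lambda$ it becomes
$$\mathbb EX^\Lambda\ge q^\Lambda\ge1-\Lambda(1-q).$$
Thus $G^\Lambda(e)\ge G(e)/\Lambda$.

The new sequence of networks has at least two classes, so Case 1 applies to it. The resulting policy does at least as well under $P$, and
$$N^{y^m}_{s_0}(e)\gtrsim(2H/\Lambda)^{-b(e)}\,\frac{G(e)}{2\Lambda}\gtrsim H^{-b(e)}G(e),$$
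because $1\le b(e)\le\kappa\log n$.

**Case 3: One class, and some target $e_0$ has weight above $W/2$.** Let $\xi$ be a deterministic optimal policy for $e_0$. Let $B$ be the set of states that $\xi$ visits from $s_0$ with probability bounded away from zero. It leaves $B$ with probability $o(1)$. So the chain of $\xi$ confined to $B$ uses $e_0$ at least $(1-o(1))G(e_0)$ times in expectation.

Order $B$ as $u_1,u_2,\dots$, taking $u_j$ to be the most likely first state visited in $B\setminus\{u_1,\dots,u_{j-1}\}$. In the confined chain, $u_j$ is hit before all of $u_{j+1},u_{j+2},\dots$ with probability $\gtrsim1$.

Apply the induction hypothesis to the network outside $B$, with one source $P(\cdot|f)$ for each edge $f$ with tail in $B$. Decomposing paths at their last departure from $B$ gives
$$N^\star_{s_0}(e)\le H\sum\nolimits_fN^{\star,B^c}_{P(\cdot|f)}(e)$$
for each target $e$ outside $B$. Targets inside $B$ satisfy $G(e)\le H$.

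Let $T_j$ be the weight of the targets other than $e_0$ that have tail $u_j$ or are assigned to an edge with tail $u_j$. To prove (4), it now suffices to define $y$ on $B$ so that, within $B$:

- $e_0$ is used $\gtrsim H^{-b(e_0)}G(e_0)$ times;
- every edge at $u_j$ is used $\gtrsim H^{1-\kappa\log(W/T_j)}$ times, whenever $T_j>0$.

Put $M_j=W-T_1-\dots-T_j$ and $p_j=T_j/M_{j-1}$. Since $w(e_0)>W/2$, we have $p_j<1/2$. Define
$$\ell_j=\min\Big\{1,\ \kappa\log\frac1{1-p_j}\Big\},\qquad\eta_j=H^{\ell_j-1}.$$
Then $\ell_1+\dots+\ell_j\le\kappa\log(W/M_j)$. Also, for $p_j>0$,
$$1+(m-1)(1-\ell_j)\le\kappa\log(1/p_j).\tag{5}$$
If $\ell_j=1$, this follows from $p_j<1/2$. Otherwise it is Gibbs' inequality,
$$\tfrac1m\log\tfrac1{p_j}+\tfrac{m-1}m\log\tfrac1{1-p_j}\ge\mathsf h(1/m).$$

Damp each $u_j$ in the confined chain by $1+\eta_j$. By Lemma A.1, each damping costs a factor of at most $2H^{\ell_j}$. In the damped chain, $e_0$ is used $\gtrsim H^{-b(e_0)}G(e_0)$ times. By the choice of order, $u_j$ is hit with probability $\gtrsim H^{-(\ell_1+\dots+\ell_{j-1})}$.

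Let $g_j\ge1$ be the expected number of visits to $u_j$ in the damped chain started at $u_j$, and set
$$\delta_j=\frac{\max\{\eta_j,1/g_j\}}{4mn}.$$
At $u_j$, let $y$ give probability $\delta_j$ to each action other than $\xi(u_j)$, and the rest to $\xi(u_j)$. Under $y^m$, the action $\xi(u_j)$ has probability at least
$$1-\tfrac12\max\{\eta_j,1/g_j\}\ \ge\ \frac1{(1+\eta_j)(1+1/g_j)}.$$
By Lemma A.1, the extra damping costs at most a factor of two per state. This proves the requirement for $e_0$.

Since $g_j\delta_j\gtrsim1$ and $\delta_j\gtrsim\eta_j$, the expected number of uses of any edge at $u_j$ is
$$\gtrsim H^{-(\ell_1+\dots+\ell_{j-1})}g_j\delta_j^m\ \gtrsim\ H^{-\kappa\log(W/M_{j-1})-(m-1)(1-\ell_j)}\ \ge\ H^{1-\kappa\log(W/T_j)}.$$
The last step is (5). This proves the second requirement. ∎

### A.3 Step 3: The uniform bound

In the network of Step 1, replace each choice among $j$ actions by a sequence of $j-1$ binary choices. Taking $m$-th powers commutes with this replacement. There are now at most $n$ binary states. Under any policy, each is visited at most $H$ times in expectation.

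Start with the average $x$ of the optimal occupancies for the listed edges. Put $\theta=(4nH)^{-2}$. Call a state *settled* if one of its actions, called *rare*, has probability at most $\theta$. Unvisited states are given a deterministic action.

**One round.** Freeze the policy at settled states, and observe the process on the set $R$ of unsettled states. Each $v\in R$ is hit with probability at least $x(v)/H$. So the source, or one edge whose tail is not $v$, sends mass at least $x(v)/(2nH)$ directly to $v$. Call it the *parent* of $v$.

Say that an edge *covers* its tail and all states of which it is the parent. If another occupancy $x'$ agrees with $x$ on an edge, then $x'(v)\ge\theta x(v)$ for each state $v$ that this edge covers. States whose parent is the source satisfy this automatically, and we count them as covered.

Join each state to the tail of its parent edge, and take a maximal matching, of size $g$. We can cover $R$ in two ways:

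- Take the $g$ parent edges of the matching and one edge at each unmatched state. This uses $|R|-g$ edges.
- Take all $4g$ edges at matched states. These cover $R$ by maximality.

One of these covers has at most $4|R|/5$ edges. By the vertex principle, some $x'$ agrees with $x$ on that cover and randomizes at no more than $4|R|/5$ states. Replace $x$ by
$$(1-\theta^2/2)\,x'+(\theta^2/2)\,x.$$
Every state where $x'$ is deterministic becomes settled, and no edge count falls by more than a factor $2/\theta^2$.

After $O(\log n)$ rounds, all states are settled. The resulting policy $y$ satisfies $N^y_\rho(e)\ge N^\star_\rho(e)/L$ for every listed edge, where $L=(nH)^{O(\log n)}$.

**Taking powers.** Fix a listed edge $e$ with positive optimum. Draw a path ending in $e$ with probability proportional to its weight under $y$. It visits a state $s$ on average $x(s)N^y_s(e)/N^y_\rho(e)\le H$ times, so its mean length is at most $nH$.

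Let $X$ be the sum of $\log(1/y(a|s))$ over the rare actions on the path. Compare $y$ with the policy that replaces each rare probability by its square root. That policy achieves at most $N^\star_\rho(e)$, so Jensen's inequality gives
$$\log L\ge\tfrac12\mathbb EX-2\sqrt\theta\,nH=\tfrac12(\mathbb EX-1).$$
A second application of Jensen's inequality gives
$$\log\frac{N_\rho^{y^m}(e)}{N_\rho^y(e)}\ge-(m-1)(\mathbb EX+2\theta nH)\ge-(m-1)(2\log L+2).$$
The total loss is $(nH)^{O(m\log n)}$, which completes the proof of Theorem 4.2. ∎

## B Proof of Theorem 4.3

### B.1 Step 1: Reaching the leaves

Under unanimous play toward a given node, the mean travel time is at most $D/\lambda=H/4$. In either episode model, the node is therefore reached with probability at least $3/4$.

For (d), let all players take a common action $j$ with probability $q_j$ at internal nodes, and play uniformly elsewhere. Each pair $(\ell,a_1)$ appears in an episode with probability at least $3/(8mn)$. A union bound shows that the stated number of episodes reveals every reward.

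Now fix a stationary product policy and an internal node $v$. Put $y_j=\big(\prod_i\pi_i(j|v)\big)^{1/m}$. By the AM–GM inequality, $y_0+y_1\le1$. Even with unlimited time, the probability of passing from $v$ to $vj$ is only
$$p_j=\frac{\lambda y_j^m}{1-(1-\lambda)(y_0^m+y_1^m)}.$$
The denominator is at least $(y_0+y_1)^m-y_0^m-y_1^m\ge y_0^{m-1}y_1$. Hence
$$p_0^{q_0}p_1^{q_1}\le\lambda.$$
Since $\sum_jq_j\,\kappa\log(1/q_j)=1$, some child has $p_j\le\lambda^{\kappa\log(1/q_j)}$. Following such children from the root leads to a leaf $\ell$ whose probability is at most
$$\lambda^{\kappa\log(1/w_\ell)}\le\lambda^{\kappa\log n}=1/\Gamma.$$
This proves (a).

### B.2 Step 2: Bounding the coefficients

The kernel $P^\ell=(1-\sigma)P^0+\sigma\delta_\ell$ belongs to $\mathcal U^\sigma$. Under any policy, it gives $\ell$ a normalized occupancy of at least $\sigma/2$. The nominal occupancy under the behavior policy is at most $1/(H\Gamma)$. Summing the inequality in Definition 4.1 over the joint actions at $\ell$ gives
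$$\frac{C^\star_{\rm r}}{H\Gamma}\ge\min\Big\{\frac\sigma2,\frac1{2mS}\Big\}.$$

Next, modify the correlated policy of Step 1 to play a uniform joint action with probability $1/H$. Every state is still reached with probability at least $1/(2mn)$. So every state-action occupancy is at least $1/(2^{m+1}mnH^2)$. The numerator in Definition 4.1 is at most $1/(4mn)$. This proves (b).

### B.3 Step 3: Converting an unseen leaf into a gap

In a *pit game*, $r(\ell,a)=0$ for one pair $(\ell,a)$. In a *prize game*, $r(\ell,a)=1$ for one pair. All other rewards equal $1/2$.

Let $\beta_h$ be the probability that the episode lasts to step $h$, so that $\sum_{h\ge2}\beta_h=H-1$. For an output $\widehat\pi$, define
$$\phi(a)=\frac1{H-1}\sum_{h\ge2}\beta_h\,\widehat\pi_{1,h}(a|\ell),\qquad\phi(0)+\phi(1)=1.$$

**Lemma B.1.** The following hold under the assumptions of Theorem 4.3 or Theorem 4.4. In the pit game, $\phi(a)\ge1/2$ implies $\mathrm{Gap}(\widehat\pi)\ge\sigma H/8$. In the two-player prize game, $\phi(a)\le1/2$ implies $\mathrm{Gap}'(\widehat\pi)\ge\sigma H/8$.

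*Proof.* In the pit game, player 1 earns $H/2$ under every kernel by avoiding $a$. Under $P^\ell$, the output earns at most $H/2-\sigma(H-1)\phi(a)/2$. This gives the first claim.

In the prize game, always choosing $a$ earns at least $H/2+\sigma(H-1)/2$ under $P^\ell$, against every opponent. To bound the value of the output, let player 2 play uniformly. Under any kernel in $\mathcal U^\sigma$, the probability $I_h$ of being at an internal node at step $h$, given that the episode lasts that long, satisfies $I_{h+1}\le I_h/2+\sigma$. Thus $\sum_h\beta_hI_h\le2+2\sigma H$.

At each step, the probability of entering $\ell$ is at most $\sigma$ plus the nominal contribution from its parent. The nominal contributions total at most $\lambda(1+\sigma H)$ in Section 3.1 and at most $1/2$ in Section 3.3. Both are at most $\sigma H/8$. Therefore
$$\mathrm{Gap}'(\widehat\pi)\ge\tfrac12\big[\sigma(H-1)(1-\phi(a))-\sigma H/8\big]\ge\sigma H/8.\qquad∎$$

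If $K\le\Gamma/2$, the leaf $\ell$ from Step 1 is absent from the data with probability at least $1/2$. On this event, the data have the same law in the two pit games with $a=0$ and $a=1$. For one of them, $\phi(a)\ge1/2$ with probability at least $1/4$. The same argument applies to the two prize games. Lemma B.1 now gives (c). ∎

## C Proof of Theorem 4.4

If the players follow a shared fair coin, each episode reveals all the opening times and a uniformly random pair $(\ell,a_1)$. This proves the last claim.

For the lower bound, draw the times $\tau_i$ in their windows, a leaf $\ell$ and an action $a$, all uniformly and independently. Use the pit game for $\mathrm{Gap}$ and the prize game for $\mathrm{Gap}'$. Condition on the behavior policy.

At a node $v$ of depth $i-1$ and a step $h$ of window $i$, define $y_0,y_1$ as in Appendix B. Put $\epsilon_h=\min\{y_0,y_1\}\le1/2$. The probability of unanimity is at most
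$$(y_0^2+y_1^2)^{m/2}\le(1-\epsilon_h)^{m/2}\le(1-\epsilon_h/2)^m.$$
Call the child with the smaller $y_j$ at step $\tau_i$ the *minority child*, breaking ties by a fixed rule. Given arrival at $v$, the probability $p$ of reaching this child satisfies
$$p^{1/m}\le\epsilon_{\tau_i}\prod_{h\in\text{window }i,\ h<\tau_i}(1-\epsilon_h/2).$$
Summed over the $T$ values of $\tau_i$, the right side telescopes to at most $2$. Its mean is therefore at most $2/T$.

Given the times, leaves correspond bijectively to patterns of minority and majority steps. So the pattern of $\ell$ is uniform and independent of the times. With probability at least $1/2$, it has at least $k/2$ minority steps.

Fix such a pattern, and let $p_\ell$ be the probability that an episode reaches $\ell$. The node at depth $i-1$ depends only on $\tau_1,\dots,\tau_{i-1}$, so
$$\mathbb E\,p_\ell^{1/m}\le(2/T)^{k/2}.$$
By Markov's inequality, with overall probability at least $1/4$,
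$$p_\ell\le2^m(2/T)^{mk/2}\le(8k/H)^{mk/2},$$
where we used $k\ge2$ and $T\ge H/(2k)$.

Under the stated bound on $K$, the data therefore miss $\ell$ with probability at least $1/8$. On that event, $a$ is uniform and independent of $\ell$ and the output. So the relevant condition of Lemma B.1 holds with conditional probability at least $1/2$, and the gap is at least $\sigma H/8$ with probability at least $1/16$. ∎
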